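# Mode Matching Tunes Bayesian Subset Regression to Its Critical Point

Claude

*Autonomous unpublished manuscript*

Bayesian subset regression weights each model by its maximized likelihood and an extended BIC penalty. Liang, Song, and Yu (2013) proposed using the smallest penalty at which the most probable model size equals the size of the most probable model. This article determines what that rule does when matches at the model size cap are excluded. For any data, it leaves no model with posterior probability above 1/2. Yet it is selection consistent in normal, logistic, and Poisson regression, under a sparse eigenvalue bound, a minimum signal condition, and boundedness and growth conditions. It then locates the penalty at which the posterior begins to concentrate. If the noise predictors are also weakly correlated and the cap exceeds the true model size by a diverging amount, the posterior probability of the true model tends to $1/e$. In nearly orthogonal normal regression with an understated variance, the rule rescales the penalty automatically and keeps the number of false selections bounded in probability.

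KEY WORDS: Extended BIC; Global model consistency; Overdispersion; Poisson limit; Tuning parameter selection.

## 1. INTRODUCTION

Consider independent responses $y_1,\ldots,y_n$ and a fixed design $X=(x_1,\ldots,x_P)$, where $P$ grows with $n$. The responses follow a normal (unit variance), logistic, or Poisson regression,

$$f(y_i\mid\eta_i)=\exp\{y_i\eta_i-b(\eta_i)+c(y_i)\},\qquad \eta=X\beta .$$

The true coefficient vector $\beta^*$ has support $\xi_*$ of size $s$. The other $p=P-s$ predictors are noise. For a subset model $\xi$, write $\hat f(\xi)$ for the supremum of its likelihood. The Bayesian subset regression (BSR) of Liang, Song, and Yu (2013) uses the posterior

$$\Pi_\tau(\xi)\propto \hat f(\xi)e^{-\tau|\xi|},\quad |\xi|\le K,\qquad \tau=\tfrac12\log n+\gamma\log P. \tag{1}$$

Its maximum a posteriori (MAP) model minimizes an extended BIC (EBIC) with parameter $\gamma$.

The consistency theory of EBIC concerns penalties fixed in advance. When $P=n^\kappa$ and the model size is bounded, Chen and Chen (2008, 2012) showed that $\gamma>1-1/(2\kappa)$ suffices. Luo and Chen (2013) and Barber and Drton (2015) allowed the model size to grow. For normal errors, Kim, Kwon, and Choi (2012) obtained the finer sufficient condition

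$$\tau-\log P-\tfrac12\log\log P\to\infty. \tag{2}$$

Concentration of the whole posterior on $\xi_*$, known as global model consistency, is a stronger property than consistency of the MAP model (Shang and Clayton 2011; Johnson and Rossell 2012). Recent results of this kind for generalized linear models, such as Lee, Chae, and Martin (2025) and Li and Lu (2026), also prescribe the model size prior in advance.

Liang, Song, and Yu instead let the data choose. Their rule (17) takes the smallest $\gamma$ at which the posterior mode of $|\xi|$ equals the size of the MAP model. We call this *mode matching*. It differs from empirical Bayes estimation of the inclusion probability (George and Foster 2000; Scott and Berger 2010) and from minimal penalty calibration (Birgé and Massart 2007). Its motivation is that the two sizes must agree once the posterior concentrates on one model.

That argument does not say what happens at the *smallest* penalty where they agree. Is the selected model correct there, and how much posterior probability does it have? We know of no earlier analysis of the rule. We obtain three answers, under conditions (A₁)–(A₄) of Section 2.2.

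- The selected model is correct with probability tending to one, although the selected penalty never satisfies (2). The posterior probability of that model is at most $1/2$. Adding $t$ to the penalty raises it to at least $1-e^{-t}$ asymptotically.
- If the noise predictors are weakly correlated and $K-s\to\infty$, the selected penalty has an explicit expansion with error $o_P(1)$. The posterior number of false predictors is asymptotically Poisson with mean one.
- If the variance in a nearly orthogonal normal regression is understated by any fixed factor, the number of false selections has a finite limit law as $K-s\to\infty$. No fixed $\gamma$ has this property for all factors.

The main difficulty is that the rule could stop at $k$ false predictors while paying only about $\log(p/k)$ for each. Excluding this for all $k$ at once is beyond the reach of a union bound.

Section 2 defines the rule and states the conditions. Section 3 gives the first two results, and Section 4 the third. Section 5 discusses limitations. The proofs are in the Appendix.

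## 2. THE MODE-MATCHING RULE

### 2.1 Definition

Say that $\tau\in\mathbb R$ *matches at size* $q$ if $q<K$, the size $q$ maximizes $\Pi_\tau(|\xi|=q)$, and some MAP model has size $q$. Define

$$\hat\tau=\inf\{\tau:\tau\text{ matches at some size}\}. \tag{3}$$

Let $\hat\gamma$ be the corresponding value of $\gamma$, and let $\hat\xi$ be any MAP model at $\hat\tau$ of a matching size.

The restriction $q<K$ expresses the intention of Liang, Song, and Yu that the cap be inactive. Without it, every sufficiently small $\tau$ would match at $K$. We omit their optional truncation of $\hat\gamma$ just below one.

**Lemma 2.1.** For any data and any $1\le K\le P$, the infimum in (3) is finite and attained, and $\max_\xi\Pi_{\hat\tau}(\xi)\le1/2$.

Global model consistency therefore cannot hold at the selected penalty, and consistency of $\hat\xi$ needs another explanation.

### 2.2 Conditions

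The quantities $s$ and $K$ may grow with $n$. We assume the following.

(A₁) $P\ge n^\delta$ for some $\delta>0$, $s<K$, and $K=o(P)$.

(A₂) $\|x_j\|^2\le n$ for all $j$. For some constant $\lambda_0>0$, all eigenvalues of $X_\xi'X_\xi/n$ are at least $\lambda_0$ whenever $|\xi|\le K+s$.

(A₃) $n\min_{j\in\xi_*}(\beta_j^*)^2/(K\log P)\to\infty$, unless $s=0$.

(A₄) In the logistic and Poisson cases, $|x_{ij}|\le1$, $\|\beta^*\|_1=O(1)$, and $K^8\log^7P=o(n)$.

Condition (A₂) is the lower half of the usual sparse Riesz condition. It allows every pair of predictors to be strongly correlated. When $K$ is proportional to $s$, (A₃) is the signal condition of Luo and Chen (2013).

Let $V=\operatorname{diag}\{b''((X\beta^*)_i)\}$. For $j\notin\xi_*$, regress $V^{1/2}x_j$ on $V^{1/2}X_{\xi_*}$ and let $u_j$ be the residual, scaled to unit length. For a set $S$ of noise indices, put

$$\ell_y(v)=\langle y,v\rangle-\tfrac12\|v\|^2,\qquad Q_S(y)=\max\{\ell_y(v):v\in\operatorname{span}(u_j:j\in S)\}. \tag{4}$$

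Thus $Q_S(y)$ is half the squared length of the projection of $y$ on that span.

## 3. SELECTION AT THE MATCHED PENALTY

### 3.1 Consistency

Adding a predictor never lowers the maximized likelihood. As a result, the size $s+k$ can be a mode only if $e^\tau$ is at least of order $p/k$. A match at that size then requires $Q_S\ge k\{\log(p/k)-O(1)\}$ for some $S$ of size $k$.

For Gaussian noise, the union bound on this event is $\{C\log(p/k)\}^{k/2}$, which is useless. The next lemma reverses the sign of the exponent.

**Lemma 3.1.** Let $u_1,\ldots,u_p$ be any unit vectors in $\mathbb R^n$, let $k\ge1$, and suppose $L=\log(p/k)\ge3$. Suppose that the Gram matrix of every $k$ of the vectors has smallest eigenvalue at least $\lambda>0$. If $y\sim\mathcal N(0,I_n)$, then for every $a\ge0$,

$$\Pr\Big\{\max_{|S|=k}Q_S(y)\ge k(L-a)\Big\}\le\left(\frac{Ce^a\log^3L}{\sqrt{\lambda L}}\right)^k, \tag{5}$$

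where $C$ is an absolute constant.

The power of $L$ is optimal. For orthonormal vectors and $a=0$, split the indices into $k$ equal groups and ask for an index with $Q_{\{j\}}\ge L$ in each. This gives the lower bound $(c/\sqrt L)^k$.

Up to a monotone transformation, the maximum in (5) is the Gaussian limit of the maximum spurious correlation of Fan, Shao, and Zhou (2018). They evaluate its law for uncorrelated predictors and use a bootstrap for correlated ones.

**Theorem 3.1.** Assume (A₁)–(A₄).

(i) (Consistency) $\Pr(\hat\xi=\xi_*)\to1$.

(ii) (Size of the penalty) $\log p-o_P(1)\le\hat\tau\le\log p+\frac12\log\log p+O_P(1)$.

(iii) (Criticality) With probability tending to one,

$$\Pi_{\hat\tau-t}(\xi_*)\le\frac1{1+e^t}\quad(t\ge0),\qquad \Pi_{\hat\tau+t}(\xi_*)\ge1-e^{-t}-o(1)\quad(0<t\le\log P),$$

where the $o(1)$ term is uniform in $t$.

The theorem has two immediate consequences.

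- The rule is easily repaired. Replacing $\hat\gamma$ by $\hat\gamma+t_n/\log P$, where $t_n\le\log P$ tends to infinity arbitrarily slowly, restores global model consistency.
- If $P=n^\kappa$, then $\hat\gamma\to1-1/(2\kappa)$ in probability, which is the boundary of the range of Chen and Chen. For any smaller fixed $\gamma$, the posterior probability of $\xi_*$ tends to zero. Theorem 3.1 of Liang, Song, and Yu (2013) admits some smaller values, but it assumes a condition, their (C₁), on the posterior itself.

### 3.2 The Limit 1/e

Exact limits are available under an analogue of the condition of Berman (1964).

(B) For some $\epsilon_n\to0$, each noise index $j$ has at most $p^{\epsilon_n}$ *neighbors*, meaning indices $i$ with $|\langle u_i,u_j\rangle|>\epsilon_n/\log p$.

This permits strong local correlation. When $\log^3P=o(n)$, it also permits correlations of order $\sqrt{\log P/n}$ between all pairs.

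**Theorem 3.2.** Assume (A₁)–(A₄), (B), and $K-s\to\infty$. Put $z=2p\sqrt{(\log p)/\pi}$.

(i) $\hat\tau=\log z+o_P(1)$.

(ii) Let $\tau$ be a possibly random penalty with $ze^{-\tau}\to m\in(0,\infty)$ in probability. Then, in probability, $\Pi_\tau(\xi\supseteq\xi_*)\to1$, and the posterior law of $|\xi\setminus\xi_*|$ converges in total variation to the Poisson law with mean $m$.

(iii) In particular, $\Pi_{\hat\tau}(\xi_*)\to1/e$ in probability.

The constant has a simple explanation. The mode of a Poisson law leaves zero when its mean passes one, so the rule stops at mean one.

Table 1 compares the Poisson mean with the simulation of Liang, Song, and Yu (2013, table 2), where $n=1000$ and $P=10{,}001$. The comparison is only illustrative, since that experiment has case–control sampling and some weak signals. Part (i) predicts $\hat\gamma\approx0.76$. On their grid, they rejected $0.75$ and accepted the next value, $0.85$.

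*Table 1. Predicted and reported excess model size*

| $\gamma$ | 0.5 | 0.75 | 0.85 | 1.0 |
|---|---|---|---|---|
| Poisson mean $ze^{-\tau}$ | 10.82 | 1.08 | 0.43 | 0.11 |
| Reported mean size minus MAP size | 11.13 | 1.08 | 0.74 | 0.01 |

## 4. WHAT IF THE VARIANCE IS UNDERSTATED?

Suppose that (1) is computed from the unit variance normal likelihood, but the errors have variance $\phi>1$. Every likelihood ratio due to noise is then raised to the power $\phi$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Put $W_j=\Gamma_j^{-\phi}$. Let $e_k(W)$ be the $k$th elementary symmetric function of this summable sequence, with $e_0=1$. With the convention $W_0=\infty$, define

$$N_\phi=\sup\{k\ge0:e_{k+1}(W)\le W_k\,e_k(W)\}. \tag{6}$$

**Theorem 4.1.** Fix $\phi>1$. Assume (A₁)–(A₃), $K-s\to\infty$, and $K^2\mu\log P\to0$, where $\mu=\max_{i\ne j}|\langle u_i,u_j\rangle|$.

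(i) $N_\phi$ is finite almost surely, $\Pr(\hat\xi\supseteq\xi_*)\to1$, and $|\hat\xi\setminus\xi_*|$ converges in distribution to $N_\phi$.

(ii) $\hat\tau=\phi(\log p-\frac12\log\log p)+O_P(1)$.

(iii) For deterministic penalties with $\limsup\tau/\log p<\phi$, the number of false predictors in the MAP model tends to infinity in probability.

The rule thus multiplies the penalty by the unknown factor $\phi$ without estimating it. By (A₁), every fixed $\gamma$ falls under part (iii) once $\phi$ is large enough. Exact consistency is lost, however, because $N_\phi\ge1$ whenever $W_1$ dominates the other points sufficiently.

## 5. DISCUSSION

Under our conditions, mode matching is a sound way to select a model, but posterior probabilities computed at $\hat\gamma$ need care. In Theorem 3.2, the selected model is correct with probability tending to one while its posterior probability tends to $0.37$, however strong the signals are. That number reflects the stopping rule more than the evidence in the data.

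Three limitations remain. First, the exponents in (A₄) come from a general Gaussian approximation and have not been optimized. Second, Theorem 4.1 is proved only for nearly orthogonal designs. Third, the gene expression examples of Liang, Song, and Yu (2013) have $K\log P>n$ and contain perfectly separating models, a regime our asymptotic results do not cover. Lemma 2.1 still applies there.

## APPENDIX: THEORETICAL PROOFS

The positive constants $C$ and $c$ may change from line to line. In Section A.2 they are absolute.

### A.1 Proof of Lemma 2.1

The matching values form a finite union of closed intervals. This set contains all large $\tau$, which match at size zero. It excludes all sufficiently negative $\tau$, for which the only mode is $K$. Hence it has a minimum.

Suppose a model had probability above $1/2$ at $\hat\tau$. It would be the unique MAP model, and its size would be the unique mode, and so the matching size. By continuity, the match would persist slightly below $\hat\tau$, a contradiction. ∎

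### A.2 Proof of Lemma 3.1

The idea is that the coefficients of a maximizing subset cannot be rescaled appreciably without leaving the event in (5). They therefore occupy a small volume.

Write $\mathsf G$ for the standard Gaussian measure on $\mathbb R^n$. Write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy. We use two standard inequalities:

- the Donsker–Varadhan inequality, $\mathbb E_\rho h\le \mathrm{KL}(\rho\|\rho')+\log\mathbb E_{\rho'}e^h$;
- the transport inequality of Talagrand (1996), $\mathsf W^2(\rho,\mathsf G)\le2\,\mathrm{KL}(\rho\|\mathsf G)$, where $\mathsf W$ is the quadratic Wasserstein distance.

Suppose that $y$ has $\mathsf G$-density at most $e^\Delta$ and that $v$ is a function of a finite-valued variable $\omega$. Apply the first inequality with reference measure $\mathsf G\otimes\operatorname{law}(\omega)$ to get

$$\mathbb E\,\ell_y(v)\le\Delta+I(y;\omega). \tag{A.1}$$

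Let $\omega$ have law $\nu$ on a finite set, let $\theta=\theta(\omega)\in\mathbb R^n$, and let $\Delta\ge1$. Call $(y,\omega,\theta)$ *$\Delta$-critical* if $y$ has $\mathsf G$-density at most $e^\Delta$ and

$$\ell_y(\theta)\ge\log\{1/\nu(\omega)\}-\Delta\quad\text{almost surely}.$$

In that case the conditional $\mathsf G$-density of $y$ given $\omega$ is at most $e^\Delta/\nu(\omega)$. Where it is positive, it is therefore at most $e^{2\Delta+\ell_y(\theta)}$. Since $e^{\ell_y(\theta)}\mathsf G(dy)=\mathcal N(\theta,I_n)$,

$$\text{given }\omega,\quad y-\theta\text{ has }\mathsf G\text{-density at most }e^{2\Delta}. \tag{A.2}$$

**Lemma A.1.** Let $(y,\omega,\theta)$ be $\Delta$-critical. For any pair $(\omega_1,\omega_2)$ with both marginals equal to $\nu$,

$$|\mathbb E\langle\theta(\omega_1),\theta(\omega_2)\rangle|\le34\Delta+12I(\omega_1;\omega_2).$$

*Proof.* Let $\mathcal A$ be a set of values of $\omega$ with $\nu(\mathcal A)=e^{-x}$, and let $\rho_{\mathcal A}$ be the law of $\theta$ given $\mathcal A$. Given $\mathcal A$, the law of $y$ has density at most $e^{\Delta+x}$. Its squared distance from $\mathsf G$ is thus at most $2(\Delta+x)$. By (A.2), its squared distance from $\rho_{\mathcal A}*\mathsf G$ is at most $4\Delta$. Hence

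$$\mathsf W^2(\rho_{\mathcal A}*\mathsf G,\mathsf G)\le12\Delta+4x.$$

Joint convexity of relative entropy gives $\mathrm{KL}(\rho*\mathsf G\|\rho'*\mathsf G)\le\mathsf W^2(\rho,\rho')/2$. So the relative entropy between $\rho_{\mathcal A}*\mathcal N(0,2I_n)$ and $\mathcal N(0,2I_n)$ is at most $6\Delta+2x$ in both directions. Their density ratio is

$$f_{\mathcal A}(w)=\mathbb E\big[e^{\langle w,\theta\rangle/2-\|\theta\|^2/4}\mid\mathcal A\big].$$

Let $f$ be this ratio for the whole space, and put $\bar f(w)=\{f(w)+f(-w)\}/2$. Take an independent $w\sim\mathcal N(0,2I_n)$. The two directions of the entropy bound give

$$\mathbb E\log f_{\mathcal A}(w)\ge-6\Delta-2x,\qquad \mathbb E\log\bar f(\theta+w)\le6\Delta,$$

where the second also uses symmetry and convexity of relative entropy.

Define $\psi(v)=\mathbb E\log\bar f(v+w)+6\Delta+\log2$. This function is even, and $\mathbb E\psi(\theta)\le12\Delta+\log2$.

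Fix $v$ and $q$, and suppose $\mathcal A=\{\langle v,\theta\rangle\ge q\}$ has positive probability. Then $\bar f(v+w)\ge\frac12e^{-x+q/2}f_{\mathcal A}(w)$, so $\psi(v)\ge q/2-3x$. In other words,

$$\nu\{\langle v,\theta\rangle\ge q\}\le e^{-\{q-2\psi(v)\}/6}\quad\text{for all }q.$$

It follows that $\mathbb E\exp[\{\langle v,\theta\rangle-2\psi(v)\}/12]\le2$ for every $v$. Apply the Donsker–Varadhan inequality with reference measure $\nu\otimes\nu$ and $v=\pm\theta(\omega_1)$. The resulting bound is $24\Delta+14\log2+12I(\omega_1;\omega_2)$. ∎

The next lemma splits $\theta$ into two nearly orthogonal parts. Its use of conditionally independent copies is adapted from the entropic Balog–Szemerédi–Gowers argument of Tao (2010).

**Lemma A.2.** Let $(y,\omega,\theta)$ be $\Delta$-critical, with $\omega=(\alpha,\zeta)$ and $\theta=A(\alpha)+B(\zeta)$. Draw $\zeta'$ from the law of $\zeta$ given $\alpha$, conditionally independently of everything else. Put $g=A-\mathbb E[A\mid\zeta']$ and $J=I(\alpha;\zeta)$. Then

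$$|\mathbb E\langle g,\theta-g\rangle|\le C(\Delta+J).$$

*Proof.* Draw three further variables in turn, each conditionally independently of all earlier ones:

- $\alpha_1$ from the law of $\alpha$ given $(\zeta,\zeta')$;
- $\alpha_2$ from the law of $\alpha$ given $\zeta'$;
- $\zeta''$ from the law of $\zeta'$ given $(\alpha,\alpha_2)$.

Since $\mathbb E[g\mid\zeta']=0$,

$$\mathbb E\langle g,\theta-g\rangle=\mathbb E\langle g,B(\zeta)-B(\zeta')\rangle=\mathbb E\langle A(\alpha)-A(\alpha_2),B(\zeta)-B(\zeta')\rangle .$$

By additivity of $\theta$, the last expression equals

$$\mathbb E\langle\theta(\alpha,\zeta'')-\theta(\alpha_2,\zeta''),\ \theta(\alpha_1,\zeta)-\theta(\alpha_1,\zeta')\rangle .$$

Each of the four arguments of $\theta$ has law $\nu$. The conditional independences give

$$I(\alpha,\alpha_2,\zeta'';\alpha_1,\zeta,\zeta')=I(\alpha,\alpha_2;\zeta,\zeta')\le I(\alpha;\zeta,\zeta')+I(\alpha_2;\zeta')\le3J.$$

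Now expand the inner product and apply Lemma A.1 to its four terms. ∎

We turn to (5). By enlarging $C$, we may assume that $L$ is large, $\lambda\ge1/L$, and $a\le\log L$, since otherwise the bound exceeds one. Put $D=k\log L$. Let $S(y)$ maximize $Q_S(y)$ over $|S|=k$, with ties broken in a fixed order.

We have $\binom pk\le e^{kL+k}$, and $\Pr(\chi^2_k/2>t)\le(2et/k)^{k/2}e^{-t}$ for $t\ge k/2$. So the maximum exceeds $kL+D$ with probability at most $(C/\sqrt L)^k$. It remains to bound the measure of

$$\mathcal E=\{y:k(L-a)\le Q_{S(y)}(y)\le kL+D\}.$$

Let $U_S$ have columns $u_j$, $j\in S$, in increasing order of $j$. For $y\in\mathcal E$ and $S=S(y)$, write $y=U_S\beta+r$ with $r$ orthogonal to these columns. Then

$$\|\beta\|^2\le4kL/\lambda. \tag{A.3}$$

For a diagonal matrix $T$ with diagonal entries in $[e^{-1},e]$, define

$$\Psi_T(y)=U_ST\beta+r,\qquad \mathcal E^T=\{y\in\mathcal E:\Psi_T(y)\in\mathcal E,\ S(\Psi_T(y))=S(y)\}.$$

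**Lemma A.3.** If $i$ diagonal entries of $T$ equal the same $t\in(1,e]$, then

$$\mathsf G(\mathcal E^T)\le\exp\{D-c\,i(t-1)L\}.$$

*Proof.* Assume $\mathsf G(\mathcal E^T)>0$ and put $\Delta=D-\log\mathsf G(\mathcal E^T)$. We must show that $i(t-1)L\le C\Delta$. This is immediate if $(t-1)L\le1$, so assume otherwise.

*Step 1: fixing the coefficients.* Round each coordinate of $\beta$ to an adjacent point of $L^{-1}\mathbb Z$, independently and without bias. The columns have unit length, so some outcome $\bar\beta$ satisfies

$$\|U_S(\beta-\bar\beta)\|^2+\|U_ST(\beta-\bar\beta)\|^2\le3k/L^2. \tag{A.4}$$

By (A.3), $\|\bar\beta\|\le3L\sqrt k$. There are at most $(CL^2)^k\le e^{3D}$ such lattice points. Hence one fixed $\bar\beta$ satisfies (A.4) on a subset of $\mathcal E^T$ of measure at least $e^{-3D}\mathsf G(\mathcal E^T)$.

From this subset, delete the values of $S$ whose conditional probability is below $1/\{2\binom pk\}$. At least half the measure remains. Draw $y$ from $\mathsf G$ conditioned on the remaining set, and put

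$$\tilde y=\Psi_T(y),\qquad\theta=U_S\bar\beta,\qquad\tilde\theta=U_ST\bar\beta .$$

On $\mathcal E^T$, the map $\Psi_T$ is injective, has Jacobian at least $e^{-k}$, and changes $\|y\|^2/2$ by at most $2D$. So $y$ and $\tilde y$ both have $\mathsf G$-density at most $e^{C\Delta}$. By (A.4), $\ell_y(\theta)$ and $\ell_{\tilde y}(\tilde\theta)$ are both at least $kL-2D$. Therefore $(y,S,\theta)$ and $(\tilde y,S,\tilde\theta)$ are both $C\Delta$-critical.

*Step 2: splitting the subset.* Let $\alpha\subseteq S$ consist of the elements in the $i$ given positions, and let $\zeta=S\setminus\alpha$. Then $\theta=A(\alpha)+B(\zeta)$ and $\tilde\theta=tA(\alpha)+\tilde B(\zeta)$. Counting subsets gives

$$H(\alpha)\le iL+k,\qquad H(\zeta)\le(k-i)L+k.$$

By (A.1), $H(S)\ge kL-C\Delta$. Hence $J=I(\alpha;\zeta)\le C\Delta$.

Take $\zeta'$ and $g$ as in Lemma A.2, and put $G=\mathbb E\|g\|^2$. Apply that lemma to both triples. In the second, $g$ is replaced by $tg$. We obtain

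$$\mathbb E\langle\theta,g\rangle=G+O(\Delta),\qquad\mathbb E\langle\tilde\theta,g\rangle=tG+O(\Delta). \tag{A.5}$$

*Step 3: a lower bound on $G$.* The vector $\theta-g$ is a function of $(\zeta,\zeta')$, and

$$I(y;\zeta,\zeta')\le I(y;\zeta')+H(\zeta)\le J+H(\zeta).$$

By (A.1), $\mathbb E\ell_y(\theta-g)\le(k-i)L+C\Delta$. The identity $\ell_y(\theta)=\ell_y(g)+\ell_y(\theta-g)-\langle g,\theta-g\rangle$ then yields

$$\mathbb E\ell_y(g)\ge iL-C\Delta. \tag{A.6}$$

Also $\ell_y(g)=\ell_{y-\theta}(g)+\langle\theta,g\rangle$. Conditioning on $(S,\zeta')$ and using (A.2) shows that $\mathbb E\ell_{y-\theta}(g)\le C\Delta$. With (A.5) and (A.6), this gives

$$G\ge iL-C\Delta. \tag{A.7}$$

*Step 4: an upper bound on $G$.* The vector $g$ is a function of $(\alpha,\zeta')$, and $I(\tilde y;\alpha,\zeta')=I(\tilde y;\alpha)\le H(\alpha)$. Thus $\mathbb E\ell_{\tilde y}(g)\le iL+C\Delta$. Subtracting (A.6) gives $\mathbb E\langle\tilde y-y,g\rangle\le C\Delta$.

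By (A.4), $\tilde y-y$ is within $\sqrt{6k}/L$ of $\tilde\theta-\theta$. Hence (A.5) implies

$$(t-1)G\le C\Delta+\frac{\sqrt{6kG}}L\le C\Delta+\frac{(t-1)G}2+\frac{3k}{(t-1)L^2}.$$

Since $(t-1)L>1$, we get $(t-1)G\le C\Delta$. Together with (A.7), this proves the lemma. ∎

*Completion of the proof of Lemma 3.1.* Put $N=\lfloor c_0L/\log^3L\rfloor$ for a small absolute constant $c_0$. For $m\in\{-N,\ldots,N\}^k$, let $T(m)=\operatorname{diag}(e^{m_l/N})$. Call $m$ *large* if some integer $v\ge1$ occurs at least $k/(v\log^2L)$ times among its entries.

For large $m$, Lemma A.3 applies with $i(t-1)L\ge D/c_0$. It gives $\mathsf G(\mathcal E^{T(m)})\le L^{-2k}$ if $c_0$ is small enough. Remove all these sets from $\mathcal E$ and call the remainder $\mathcal E_0$. The removed measure is at most $(2N+1)^kL^{-2k}\le L^{-k}$.

If neither $m$ nor $-m$ is large, the number of nonzero entries of $m$ is at most

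$$2\sum_{v\le N}\frac{k}{v\log^2L}\le\frac{2k}{\log L}.$$

There are at most $2^k(2N)^{2k/\log L}\le(2e^2)^k$ such vectors.

Fix $S$ and $r$. Let $F$ be the set of $\beta$ for which $y=U_S\beta+r$ lies in $\mathcal E_0$ and has $S(y)=S$. Consider the $N^k$ sets $T(m)F$ with $m\in\{1,\ldots,N\}^k$. Each has volume at least $\operatorname{vol}(F)$. By (A.3), all lie in the ball of radius $2e\sqrt{kL/\lambda}$.

If $T(m)F$ meets $T(m')F$, then neither $m-m'$ nor $m'-m$ is large, by the definition of $\mathcal E_0$. So no point is covered more than $(2e^2)^k$ times, and

$$\operatorname{vol}(F)\le\big(C\sqrt{L/\lambda}\,/N\big)^k.$$

On $F$, the Gaussian density of $\beta$ is at most $e^{-k(L-a)}$, because $\det(U_S'U_S)\le1$. Integrate over $r$ and sum over the at most $e^{kL+k}$ sets $S$. This gives $\mathsf G(\mathcal E_0)\le(Ce^a\sqrt{L/\lambda}/N)^k$, which proves (5). ∎

### A.3 Proof of Theorem 3.1

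*Step 1: quadratic approximation.* Put $\varepsilon=V^{-1/2}(y-\mathbb Ey)$, $Q_S=Q_S(\varepsilon)$, and $R=\sqrt{K\log P}$. Let $\mathcal S$ be the union of the column spaces of $V^{1/2}X_{\xi\cup\xi_*}$ over $|\xi|\le K$.

At $\theta=V^{1/2}X(\beta-\beta^*)$, the log-likelihood ratio against $\beta^*$ is $\langle\theta,\varepsilon\rangle-\Lambda(\theta)$, where $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,\varepsilon\rangle}$. For every fixed $C$,

$$\Lambda(\theta)=\tfrac12\|\theta\|^2+o(1)\quad\text{uniformly over }\theta\in\mathcal S,\ \|\theta\|\le CR. \tag{A.8}$$

This is exact in the normal case. In the other cases, the diagonal entries of $V$ are bounded away from zero and infinity. Conditions (A₂) and (A₄) then give

$$\|\theta\|_\infty\le C\sqrt{K/n}\,\|\theta\|\quad\text{for }\theta\in\mathcal S. \tag{A.9}$$

So the Taylor remainder is $O(R^3\sqrt{K/n})=o(1)$.

By (A.8) and Chernoff bounds on $1/2$-nets, there is a constant $C_0$ such that, with probability tending to one, $\langle\theta,\varepsilon\rangle\le C_0R\|\theta\|$ throughout $\mathcal S$. Work on this event. The log-likelihood ratio is at most $-3C_0^2R^2$ when $\|\theta\|=4C_0R$. By concavity along rays, it is at most $-\frac34C_0R\|\theta\|$ beyond that radius. Consequently,

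$$\log\{\hat f(\xi_*\cup S)/\hat f(\xi_*)\}=Q_S+o(1)\quad\text{uniformly over }|S|\le K-s.$$

If a model omits a true predictor, (A₂) and (A₃) force $\|\theta\|/R\to\infty$ uniformly. There are at most $(P+1)^K$ models, so for some $A_n\to\infty$,

$$\sum_{\xi\not\supseteq\xi_*}\hat f(\xi)/\hat f(\xi_*)\le P^{-A_nK}. \tag{A.10}$$

Let $Z_k$ and $M_k$ be the sum and the maximum of $\hat f(\xi)/\hat f(\xi_*)$ over $|\xi|=s+k$. Uniformly in $0\le k\le K-s$,

$$Z_k=\{1+o(1)\}\sum_{|S|=k}e^{Q_S},\qquad M_k=\{1+o(1)\}\max_{|S|=k}e^{Q_S}. \tag{A.11}$$

For $\tau\le C\log P$, (A.10) shows that every MAP model contains $\xi_*$ and every mode is at least $s$. It also shows that the models not containing $\xi_*$ have vanishing posterior mass.

*Step 2: an upper bound on $\hat\tau$.* A Chernoff bound on a $1/10$-net gives

$$\Pr(Q_S>2k\log p)\le2\cdot21^kp^{-1.62k}\quad\text{for }|S|=k.$$

So, with probability tending to one, $Q_S\le2|S|\log p$ for all $|S|\le K-s$.

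If $Q_S\le2k\log p$, completing the square gives $e^{Q_S}\le2(2\pi)^{-k/2}\int e^{\ell_\varepsilon(v)}dv$. The integral is over the ball of radius $3\sqrt{k\log p}$ in the span of $(u_j)_{j\in S}$. By (A.8),

$$\mathbb E\big[e^{Q_S}1\{Q_S\le2k\log p\}\big]\le(C\log p)^{k/2}. \tag{A.12}$$

Apply Markov's inequality for each $k$ and sum the resulting geometric series. For each $\epsilon>0$, there is a $C_\epsilon$ such that, with probability at least $1-\epsilon-o(1)$,

$$Z_k\le(C_\epsilon\,p\sqrt{\log p})^k/k!\quad\text{for all }1\le k\le K-s. \tag{A.13}$$

On this event, $\tau=\log(2C_\epsilon p\sqrt{\log p})$ matches at size $s$. This proves the upper bound in (ii). It also shows that $\hat\xi\supseteq\xi_*$ with probability tending to one.

*Step 3: no match above $s$.* Since $Q_S$ increases with $S$, counting pairs of nested sets gives

$$\frac{Z_{k+1}}{Z_k}\ge\{1-o(1)\}\frac{p-k}{k+1}. \tag{A.14}$$

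Suppose $\tau$ matches at $s+k$ with $k\ge1$. The mode condition and (A.14) give $e^\tau\ge p/(3k)$. The MAP condition gives $M_k\ge e^{k\tau}$. With $L_k=\log(p/k)$, it follows that

$$\max_{|S|=k}Q_S\ge k(L_k-2)\quad\text{for some }1\le k<K-s. \tag{A.15}$$

By (A₂) and a Schur complement, the Gram matrix of any $K-s$ of the $u_j$ has eigenvalues bounded below by a positive constant. Also $\min_{k\le K}L_k\to\infty$. In the normal case, Lemma 3.1 therefore bounds the probability of (A.15) by

$$\sum_{k\le K}(C\log^3L_k/\sqrt{L_k})^k\to0.$$

For the other two models we use Proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017), which states the following. Let $Y_i\in\mathbb R^d$ be independent and centered, and let $B\ge1$. Suppose that, for every coordinate $l$,

$$n^{-1}\sum_i\mathbb EY_{il}^2=1,\qquad n^{-1}\sum_i\mathbb E|Y_{il}|^{2+h}\le B^h\ \ (h=1,2),\qquad \max_i\mathbb Ee^{|Y_{il}|/B}\le2.$$

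Then the probabilities that $n^{-1/2}\sum_iY_i$ and a centered Gaussian vector with the same covariance lie in any given rectangle differ by at most $C\{B^2\log^7(dn)/n\}^{1/6}$.

For each $S$, take a $1/P$-net of the unit sphere in its span. For each net point $u$, use the coordinate $\sqrt n\,u_i\varepsilon_i$. Then $\log(dn)=O(K\log P)$. The $\varepsilon_i$ are uniformly subexponential, so (A.9) permits $B=C\sqrt K$. By (A₄), the approximation error tends to zero.

Under (A.15), some net point for a set of size $k$ has $\langle u,\varepsilon\rangle>\sqrt{2k(L_k-3)}$. This event is the complement of a rectangle. Its Gaussian probability tends to zero by Lemma 3.1 with $a=3$. This proves (i). The lower bound in (ii) follows from (A.14) with $k=0$.

*Step 4: criticality.* With probability tending to one, the size $s$ is a mode at $\hat\tau$. Then $Z_ke^{-k\hat\tau}\le Z_0=1+o(1)$ for all $k$. Summing a geometric series and using (A.10) gives the bound at $\hat\tau+t$.

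Some $k\ge1$ must have $Z_ke^{-k\hat\tau}\ge1$. Otherwise, since $M_k\le Z_k$, the match at $s$ would persist below $\hat\tau$. For this $k$, we have $Z_ke^{-k(\hat\tau-t)}\ge e^t$, which gives the bound at $\hat\tau-t$. ∎

### A.4 Proof of Theorem 3.2

It suffices to show that, for each fixed $k$,

$$Z_k/z^k\to1/k!\quad\text{in probability}. \tag{A.16}$$

Indeed, (A.10), (A.13), and (A.16) give (ii). They also show that $\log z+\epsilon$ matches at size $s$ with probability tending to one, for each $\epsilon>0$. Conversely, Theorem 3.1(i) gives $e^{\hat\tau}\ge Z_1/Z_0=\{1+o_P(1)\}z$. This yields (i), and (iii) follows.

To prove (A.16), we use a truncation familiar from the random energy model (see Bovier, Kurkova, and Löwe 2002). Put $T_j=\langle u_j,\varepsilon\rangle$, $w_j=e^{T_j^2/2}$, and $a=\sqrt{2\log p}$. Then $z=2ap/\sqrt{2\pi}$. For $0<h\le2$, define

$$F_j(h)=\frac1{\sqrt{2\pi}}\int_{-ha}^{ha}e^{tT_j-t^2/2}dt\le w_j.$$

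By (A.8), $\mathbb EF_j(h)=\{h+o(1)\}z/p$.

Fix $\epsilon\in(0,1/2)$ and put $J_j=F_j(1-\epsilon)1\{|T_j|\le(1-\epsilon/2)a\}$. For $|t|\le(1-\epsilon)a$, a Chernoff bound gives

$$\mathbb E\big[e^{tT_j-t^2/2}1\{|T_j|>(1-\epsilon/2)a\}\big]\le3e^{-\epsilon^2a^2/8}.$$

Hence $\mathbb EJ_j=\{1-\epsilon+o(1)\}z/p$.

If $i$ and $j$ are not neighbors, (A.8) gives

$$\mathbb EJ_iJ_j\le\mathbb EF_i(1-\epsilon)F_j(1-\epsilon)=\{1+o(1)\}\,\mathbb EJ_i\,\mathbb EJ_j.$$

Since $J_i\le p^{(1-\epsilon/2)^2}$, the neighboring pairs contribute at most $Cp^{(1-\epsilon/2)^2+\epsilon_n}z=o(z^2)$ to the second moment of $\sum_jJ_j$. Here $i=j$ counts as a neighboring pair. Therefore $\sum_jJ_j=\{1-\epsilon+o_P(1)\}z$.

With probability tending to one, $\max_j|T_j|\le(1+\epsilon/2)a$. On this event $w_j=\{1+o(1)\}F_j(1+\epsilon)$ uniformly in $j$. The nonnegative sum $\sum_j\{F_j(1+\epsilon)-J_j\}$ has mean $\{2\epsilon+o(1)\}z$. Letting $\epsilon\downarrow0$ shows that $\sum_jw_j/z\to1$ in probability.

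Next, write $w_i=J_i+(w_i-J_i)$. This gives

$$\sum_{i,j\text{ neighbors}}w_iw_j\le\Big\{p^{(1-\epsilon/2)^2+\epsilon_n}+\sum_i(w_i-J_i)\Big\}\sum_jw_j=\{\epsilon+o_P(1)\}z^2.$$

As $\epsilon$ is arbitrary, the left side is $o_P(z^2)$.

Expanding $(\sum_jw_j)^k$ now shows that the sum of $\prod_{j\in S}w_j$, over $k$-sets with no neighboring pair, is $\{1+o_P(1)\}z^k/k!$. These sets have Gram matrix $I_k+o(1/\log p)$. So $Q_S=\sum_{j\in S}\log w_j+o_P(1)$ uniformly over them.

There are at most $p^{k-1+\epsilon_n}$ other $k$-sets. By (A.12), they contribute $o_P(z^k)$. This proves (A.16). ∎

### A.5 Proof of Theorem 4.1

The log-likelihood is exactly quadratic, and (A.10) and (A.11) hold as before, with constants depending on $\phi$. Put $T_j=\langle u_j,\varepsilon\rangle/\sqrt\phi$ and $w_j=e^{\phi T_j^2/2}$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the ordered weights, and put $w_{(0)}=\infty$.

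Every relevant Gram matrix is within $K\mu$ of the identity in operator norm. So $Q_S-\sum_{j\in S}\log w_j=O_P(K^2\mu\log P)$ uniformly in $S$. Hence, uniformly in $k$,

$$Z_k=\{1+o_P(1)\}e_k(w),\qquad M_k=\{1+o_P(1)\}w_{(1)}\cdots w_{(k)}. \tag{A.17}$$

Write $r_k=e_k(w)/e_{k-1}(w)$, with $r_0=\infty$. Newton's inequalities give $r_k\ge(1+1/k)r_{k+1}$. A match at $s+k$ with $k\ge1$ requires $Z_{k+1}/Z_k\le e^\tau\le M_k/M_{k-1}$, and therefore

$$r_{k+1}\le\{1+o_P(1)\}w_{(k)}. \tag{A.18}$$

*Step 1: large sizes.* We claim that, for some $c>0$,

$$\lim_{k_1\to\infty}\liminf_n\Pr\{r_{k+1}\ge(1+c)w_{(k)}\text{ for all }k_1\le k\le K\}=1. \tag{A.19}$$

Let $N(t)=\#\{j:w_j>t\}$ and $\nu(t)=\mathbb EN(t)$. The tail $\nu(t)/p$ is regularly varying with index $-1/\phi$. On the square $|T_i|,|T_j|\le\sqrt{8\log p}$, the joint density is $1+O(\mu\log p)$ times the product density. Thus

$$\operatorname{Var}N(t)\le\nu(t)+C\mu(\log p)\nu(t)^2+o(1).$$

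Fix $\epsilon>0$ and $A<\infty$. Apply Chebyshev's inequality on a geometric grid of values of $\nu$, and interpolate by monotonicity. This gives $|N(t)/\nu(t)-1|\le\epsilon$ whenever $k_0\le\nu(t)\le AK$, except with probability at most $C_\epsilon/k_0+o(1)$. Since $K=o(p)$, all these $t$ tend to infinity.

On this event, take $t=(1+c)w_{(k)}$ and a fixed $A'>1$. If $A$ and $k_1/k_0$ are large enough, then for $k_1\le k\le K$,

$$\sum_j\frac{w_j}{w_j+t}=\int_0^\infty\frac{N(tx)}{(1+x)^2}dx\ge\{1-O(\epsilon)\}\,k(1+c)^{-1/\phi}\int_{1/A'}^{A'}\frac{x^{-1/\phi}}{(1+x)^2}dx.$$

Over $(0,\infty)$, the last integral equals $(\pi/\phi)/\sin(\pi/\phi)>1$. So the sum exceeds $k+2$ if $A'$ and $k_1$ are large and $c$ and $\epsilon$ are small.

The sequence $e_m(w)t^{-m}$ is proportional to the law of a sum of independent Bernoulli variables with means $w_j/(w_j+t)$. Every mode of such a sum is within one of its mean (Darroch 1964). Its modes therefore exceed $k+1$. Since $r_m$ decreases, $r_{k+1}\ge t$. This proves (A.19).

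*Step 2: bounded sizes.* Put $B_p=(p/\sqrt{\pi\log p})^\phi$, so that $\nu(B_px)\to x^{-1/\phi}$. Fix $h$. Any $h$ of the $T_j$ have joint density $1+o(1)$ times the product density on the cube with half-width $2\sqrt{h\log p}$. The complement of that cube has probability $o(p^{-h})$. By factorial moments, the points $w_j/B_p$ converge to the Poisson process $\{W_j\}$.

Since $\phi>1$, integration of the tail gives

$$\limsup_n\mathbb E\sum_j(w_j/B_p)1\{w_j\le\epsilon B_p\}\le C\epsilon^{1-1/\phi}.$$

So $(w_{(j)}/B_p)_j$ converges in distribution to $(W_j)_j$ in $\ell^1$, where each $e_k$ is continuous.

Equality in (6) has probability zero. To see this, condition on $\Gamma_2,\Gamma_3,\ldots$, so that $W_1$ has a continuous law. Let primes denote symmetric functions without $W_1$. For $k=1$, the difference $e_{k+1}-W_ke_k$ equals $e_2'-W_1^2$. For $k\ge2$, it equals

$$(e'_{k+1}-W_ke'_k)+W_1(e'_k-W_ke'_{k-1}).$$

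By Newton's inequalities, these two coefficients cannot both vanish.

Let $k_n$ be the largest $k<K-s$ with $r_{k+1}\le w_{(k)}$. The convergence in $\ell^1$, the absence of ties, and (A.19) show that $N_\phi$ is finite almost surely and that $k_n$ converges in distribution to $N_\phi$. With (A.18), they also show that no size above $s+k_n$ matches, with probability tending to one.

*Step 3: identifying the selected size.* Write $k=k_n$. With probability tending to one, its maximality gives

$$w_{(k+1)}<r_{k+2}<r_{k+1}<\min(r_k,w_{(k)}).$$

The ratio in the last inequality stays away from one in probability. Take $e^\tau$ to be the geometric mean of its two sides. By (A.10), (A.17), and monotonicity, $s+k$ is then the unique mode and the unique MAP size, with probability tending to one.

Hence $\hat\tau\le\tau$. The MAP size is nonincreasing in the penalty, and no larger size matches, so $|\hat\xi|=s+k$. The mode condition gives $Z_{k+1}/Z_k\le e^{\hat\tau}\le e^\tau$. Thus $\hat\tau=\log B_p+O_P(1)$, and (A.10) gives $\hat\xi\supseteq\xi_*$. This proves (i) and (ii).

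Finally, $\log(M_k/M_{k-1})=\{\phi+o_P(1)\}\log p$ for every fixed $k\ge1$. This exceeds any penalty in (iii) with probability tending to one, so the MAP size minus $s$ diverges. ∎
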